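\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf Minimax Estimation of Multivariate Spatio-Temporal VAR Models from Logarithmically Many Time Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector autoregression (VAR) for $m$ variables at $p$ locations has a block transition matrix, and each block factors into a cross-variable coefficient and a normalized spatial matrix. Bai (2026) bounds the errors of both factors, given an initializer that is already accurate and more time points than there are nonzero coefficients. We determine the minimax $\ell_1$ rates of both factors and attain them with a polynomial-time algorithm that starts from the empty model. It needs only $T\gtrsim qD\log(mp)$ time points, where $q$ and $D$ are the degrees of the variable network and of the spatial graph. The noise covariance may be unknown and dense. The network is recovered at the detection threshold, which can be far below the signal strength needed to estimate a block. For bounded degrees and local interactions of order one, $T\gtrsim\log(mp)$ gives an average error of order $T^{-1/2}$ per active cross-variable coefficient, whatever the values of $m$ and $p$. The lower bounds also show that the initializer assumed in the earlier theorem need not exist.
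\end{abstract}

\section{Introduction}\label{sec:intro}
Climate, pollution and imaging studies often record several quantities on one spatial grid. With $m$ variables and $p$ locations, the transition matrix of a vector autoregression (VAR) has $m^2p^2$ entries, while the number $T$ of time points may be a few dozen. Sparsity makes such models estimable \citep{BM15,MB16}, and a known spatial graph reduces the dimension further \citep{SBE17}.

\citet{Bai26} separates the dependence between variables from its spatial pattern by writing each block as
\[
B_{ij}^\star=\gamma_{ij}^\star\Theta_{ij}^\star,\qquad \|\Theta_{ij}^\star\|_F=1 \text{ for nonzero blocks}.
\]
Let $s$ bound the number of nonzero blocks and $k$ the number of nonzero entries in a block. This is how we read $s_\Gamma^\star$ and $s_\Theta^\star$ in that paper. Its main result, Theorem~4, states that the iterates of an alternating convex search satisfy
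\begin{equation}\label{eq:bai}
\|\widehat\Gamma-\Gamma^\star\|_1\lesssim s\sqrt{\frac{\log m}{T}},\quad
\|\widehat{\bm\Theta}-\bm\Theta^\star\|_1\lesssim sk\sqrt{\frac{\log (mp)}{T}}
\quad\text{if } T\gtrsim sk\log(mp).
\end{equation}
Restricted eigenvalue and deviation conditions are assumed at every iterate. The initializer is assumed to have entrywise errors of orders $\sqrt{\log m/T}$ and $\sqrt{\log(mp)/T}$, so thresholding it would already give \eqref{eq:bai}. The sample size must be of order at least $mp\log(mp)$ as soon as every series depends on its own past.

Related results cover parts of the problem. Optimal estimation of coefficients that are sparse both across and within groups is well understood in regression \citep{LPGT11,CZZ22,ZLLY24}, and \citet{LLZY25} obtain exact support recovery when the groups are strong enough to be estimated. But $|\gamma^\star_{ij}|$ is a \emph{norm}, and a norm can be estimated much more accurately than the vector behind it. The rates for one norm are known in the Gaussian sequence model \citep{CCT17} and in regression with independent observations \citep{CCCTW22}. \citet{BMNT23} find the threshold for selecting groups in the sequence model.

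Two obstacles arise in a VAR. Least squares has a bias of order $1/T$ in each coefficient, and this bias accumulates over a block that may have exponentially many entries in $T$. The same difficulty is familiar from heterogeneous panels \citep{OY19}; the online debiasing of \citet{DJM23} is designed for inference on individual coefficients. In addition, the active blocks must be found among correlated candidates when they may be too weak to be estimated.

This paper makes three contributions. First, we give an alternating algorithm that needs no initializer and finds the variable network at the detection threshold (Theorem~\ref{thm:conv}). Second, we bound the errors of both factors when $T$ exceeds, by a logarithmic factor, the number of admissible coefficients in the active blocks of a \emph{single row} (Theorem~\ref{thm:main}). If the spatial graph has $d$ edges and all active blocks have norm at least $g$, with $g$ above the detection threshold, the errors are of orders
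\begin{equation}\label{eq:rates}
s\left\{\frac1{\sqrt T}+\frac{k\log(1+\sqrt d/k)}{Tg}\right\}
\qquad\text{and}\qquad
s\min\left\{\sqrt k,\ \frac kg\sqrt{\frac{\log(ed/k)}{T}}\right\}.
\end{equation}
We also give the rate for $\Gamma^\star$ without any signal condition. Third, we prove matching lower bounds (Theorem~\ref{thm:lower}). The upper bounds concern a new estimator, and we make no claim about the iterates of the convex search.

\textit{Outline of this paper.} Section~\ref{sec:model} gives the model and the algorithm, and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:perf} compares them with earlier bounds, and Section~\ref{sec:disc} concludes. All proofs are in the Appendix.

\medskip\noindent
\textit{Notations.} A star marks a true parameter, $[m]=\{1,\dots,m\}$ and $N=mp$. For vectors and arrays, $\|\cdot\|$ is the Euclidean (Frobenius) norm, $\|\cdot\|_1$ the entrywise $\ell_1$ norm and $\circ$ the entrywise product. The operator norm and transpose are $\op{A}$ and $A'$. A set used as a subscript denotes restriction or concatenation. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$ in Assumption~\ref{as:stable} unless stated otherwise.

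\section{Model Formulation}\label{sec:model}
We observe $X_0,\dots,X_T$, where $X_t\in\R^N$ stacks $X_t^1,\dots,X_t^m\in\R^p$ and
\begin{equation}\label{eq:model}
X_t^i=\sum_{j=1}^mB_{ij}^\star X_{t-1}^j+\epsilon_t^i,
\qquad\text{that is,}\qquad X_t=\mathbf B^\star X_{t-1}+\epsilon_t .
\end{equation}
The innovations are independent $\mathcal N(0,\Sigma_\epsilon)$ vectors. The matrix $\Sigma_\epsilon$ is unknown and need not be diagonal.

\subsection{Structure Setup and Model Assumptions}
Put $\gamma_{ij}^\star=\|B_{ij}^\star\|$ and $\Theta_{ij}^\star=B_{ij}^\star/\gamma_{ij}^\star$, with $0/0=0$, and collect them in $\Gamma^\star$ and $\bm\Theta^\star$. \citet{Bai26} fixes the sign through the first nonzero entry of $\Theta^\star_{ij}$. That entry can be arbitrarily small, so we take $\gamma^\star_{ij}\ge0$ instead. The two conventions differ by a common sign change of the two factors.

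The known spatial graph is $\cJ_0\subseteq[p]^2$. It has $d$ elements, at most $D$ in any row or column, and $\cJ_0(u)=\{v:(u,v)\in\cJ_0\}$. The parents of variable $i$ form the set $S_i^\star=\{j:\gamma_{ij}^\star\neq0\}$.

\begin{assumption}[Structure]\label{as:sparse}
Each block is supported on at most $k$ elements of $\cJ_0$. Moreover $|S_i^\star|\le q$ for all $i$, and $\sum_i|S_i^\star|\le s$. Here $1\le k\le d$, $1\le q\le m$ and $q\le s\le qm$.
\end{assumption}

\begin{assumption}[Stability]\label{as:stable}
The spectral radius of $\mathbf B^\star$ is less than one and $\{X_t\}$ is stationary. For some $\kappa>1$, its spectral density satisfies $\kappa^{-1}I\preceq2\pi f(\theta)\preceq\kappa I$ for all $\theta$.
\end{assumption}

For $L\ge1$ define
\begin{equation}\label{eq:psi}
\psi(L)=L+k\log\Big(1+\frac{\sqrt{dL}}k\Big),\qquad \chi(L)=L+k\log\frac{ed}k .
\end{equation}
These measure the cost of detecting and of estimating a block. Up to constants, $\psi(1)$ is the rate of \citet{CCT17}, and the dependence on $L$ has the form found for change points by \citet{LGS21}. We have $\psi(L)\le L+\sqrt{dL}$. Also $\psi(L)\le2\chi(L)$, because $1+\sqrt{dL}/k\le(1+\sqrt{d/k})(1+\sqrt{L/k})$. For a failure probability $\delta\in(0,1/2)$, put
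\[
L_0=1+s^{-1}\log(1/\delta),\qquad L_1=\log(em/\delta)\ge L_0 .
\]

\subsection{Model Parameters Estimation Algorithm}\label{sec:algo}
\textit{Segments.} Let $n=\lfloor T/24\rfloor$. For $\ell=1,\dots,6$, segment $\ell$ is $(X_{4n(\ell-1)+t})_{0\le t\le3n}$. Inside a segment we relabel time as $0,\dots,3n$ and split $\{1,\dots,3n\}$ into consecutive windows $I_1,I_2,I_3$ of length $n$.

\textit{Predictable weights.} Given $z_1,\dots,z_n\in\R^r$, put $P_0=I_r$ and
\begin{equation}\label{eq:weights}
\rho_t=\alpha n\op{P_{t-1}}+r,\qquad
w_t=\frac{P_{t-1}z_t}{\rho_t+\|z_t\|^2},\qquad P_t=P_{t-1}-w_tz_t' .
\end{equation}
With constant $\rho_t$, this is the $W$-decorrelation of \citet{DMST18}; related ideas appear in \citet{LS83} and \citet{JKNN21}. We let $\rho_t$ shrink with the remainder $P_t$. This keeps the variance of order $1/n$ while the remainder becomes exponentially small.

\textit{Spatial arrays.} Fix a segment, a response variable $i$, a working set $S\subseteq[m]$ and a location $u$. Write
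\[
y_t=X_t^i(u),\qquad z_t^U=\big(X_{t-1}^j(v)\big)_{j\in U,\,v\in\cJ_0(u)},\qquad
\widehat\Sigma^{[h]}_{UV}=\frac1n\sum_{t\in I_h}z_t^U(z_t^V)' .
\]
Compute $(w_t)_{t\in I_3}$ from $(z_t^S)_{t\in I_3}$ by \eqref{eq:weights}, and set
\[
\widetilde\beta=\sum_{t\in I_3}w_ty_t,\qquad
\widetilde z_t^{\,j}=z_t^j-\widehat\Sigma^{[1]}_{jS}\big(\widehat\Sigma^{[1]}_{SS}\big)^{+}z_t^S\quad(j\notin S),
\]
where $+$ is the pseudoinverse. Terms with an empty index set vanish. The array $A_{ij}^S\in\R^{\cJ_0}$ has row $u$ equal to
\begin{equation}\label{eq:array}
\widetilde\beta_j\quad\text{if }j\in S,\qquad\qquad
\frac1n\sum_{t\in I_2}\widetilde z_t^{\,j}\big(y_t-\widetilde\beta'z_t^S\big)\quad\text{if }j\notin S .
\end{equation}
The score on $I_2$ uses coefficients fitted on the \emph{later} window $I_3$. This order makes its noise a martingale.

\textit{Block energies.} Let $\tau(L)=0$ if $k^2\ge dL$, and $\tau(L)=\{24\eta\log(edL/k^2)\}^{1/2}$ otherwise. Given the versions $A^{(1)},A^{(2)},A^{(3)}$ of $A_{ij}^S$ from three segments, define
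\begin{equation}\label{eq:Q}
Q_{ij}^S=\sum_{x\in\cJ_0}\mathbf 1\{|A_x^{(1)}|\ge\tau(L)\}\,A_x^{(2)}A_x^{(3)} .
\end{equation}
Thresholded quadratic statistics with sample splitting are standard in norm estimation; see \citet{CCCTW22}.

Algorithm~\ref{algo} alternates between recomputing the arrays and updating the working set. The forward--backward pattern follows \citet{Zha11}, and the decreasing threshold follows \citet{Nda20}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$i=1,\dots,m$}{
Set $S=S_i^{(0)}=\emptyset$. In the loop below, compute \eqref{eq:Q} from segments $1,2,3$ with $L=L_1$\;
\For{$l=0,\dots,l_\star-1$}{
Set $\lambda_l=\max\{2^{-l}\kappa^2p,\ \lambda_\star\}$\;
Repeat $K$ times: $S\leftarrow S\cup\{j\notin S:Q_{ij}^S>\lambda_l\}$\;
Set $S\leftarrow\{j\in S:Q_{ij}^S>\lambda_l\}$ and $S_i^{(l+1)}=S$\;}
Set $\widehat S_i=S$. Recompute \eqref{eq:Q} from segments $4,5,6$ with $L=L_0$\;
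For $j\in S$, set $\widehat\gamma_{ij}=\max\{Q_{ij}^S,0\}^{1/2}$, and let $\widetilde B_{ij}$ keep the $k$ entries of largest magnitude of $A_{ij}^S$ from segment $4$\;
For $j\notin S$, set $\widehat\gamma_{ij}=0$ and $\widetilde B_{ij}=0$\;}
Return $\widehat\Gamma=(\widehat\gamma_{ij})$ and $\widehat\Theta_{ij}=\widetilde B_{ij}/\|\widetilde B_{ij}\|$\;
\caption{Estimation of $\Gamma$ and $\bm\Theta$ from the empty model.}\label{algo}
\end{algorithm}

\subsection{Tuning Parameter Selection}
We take
\[
\eta=C_\eta/T,\qquad \lambda_\star=C_\lambda\psi(L_1)/T,\qquad l_\star=\lceil C_l\log(eNT)\rceil .
\]
The constants $\alpha,K,C_\eta,C_\lambda,C_l$ depend only on $\kappa$ and are fixed in the proofs. The algorithm does not use $q$, $\Sigma_\epsilon$ or the signal strength, and $k=d$ is always a valid choice. It uses $s$ only through $L_0$, and all results remain true with $L_0$ replaced by $\log(e/\delta)$. It performs polynomially many standard matrix operations.

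\section{Theoretical Properties}\label{sec:theory}
The upper bounds hold under the sample size condition
\begin{equation}\label{eq:T}
T\ge C_T\,qD\log(emp/\delta),
\end{equation}
where $C_T$ depends only on $\kappa$. We first control the working sets, then the estimates, and finally show that the rates cannot be improved.

\subsection{Convergence of the Alternating Algorithm}
Let $b_i(S)^2=\sum_{j\notin S}(\gamma_{ij}^\star)^2$ be the signal omitted by $S$.

\begin{theorem}[Global convergence]\label{thm:conv}
Suppose that Assumptions~\ref{as:sparse} and~\ref{as:stable} and condition \eqref{eq:T} hold. There is a constant $C_w$ such that, with probability at least $1-\delta/2$,
\[
b_i(S_i^{(l)})^2+\lambda_\star\,|S_i^{(l)}\triangle S_i^\star|
\le C\lambda_\star\,\big|\{j:0<(\gamma_{ij}^\star)^2\le C_w\lambda_\star\}\big|
\]
for all $i\in[m]$ and $l=l_\star$, and also for all later $l$ if the loop is continued.
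\end{theorem}

Thus the number of selection errors is at most a constant times the number of weak blocks. No incoherence condition is needed, and the probability does not deteriorate with the number of iterations.

\subsection{Estimation Consistency Rate}
The next theorem is the main result.

\begin{theorem}[Error bounds without an initializer]\label{thm:main}
Under the conditions of Theorem~\ref{thm:conv}, the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] For any signal strengths,
\[
\|\widehat\Gamma-\Gamma^\star\|_1\le Cs\sqrt{\frac{\psi(L_1)}T},\qquad
\sum_{i,j}\gamma_{ij}^\star\|\widehat\Theta_{ij}-\Theta_{ij}^\star\|_1\le Cs\sqrt{\frac{k\chi(L_1)}T}.
\]
\item[(b)] If every nonzero $\gamma_{ij}^\star$ is at least $g$, where $g^2>C_wC_\lambda\psi(L_1)/T$, then $\widehat S_i=S_i^\star$ for all $i$, and
\[
\|\widehat\Gamma-\Gamma^\star\|_1\le Cs\Bigg\{\sqrt{\frac{L_0}T}+\frac{\psi(L_0)}{Tg}\Bigg\},\qquad
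\|\widehat{\bm\Theta}-\bm\Theta^\star\|_1\le Cs\sqrt k\,\min\Bigg\{1,\frac1g\sqrt{\frac{\chi(L_0)}T}\Bigg\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) gives \eqref{eq:rates} whenever $\log(1/\delta)\lesssim s$. In particular, a failure probability of $1/(mp)$ costs nothing in these rates when $s\ge\log(mp)$.
\end{remark}

\subsection{Minimax Lower Bounds}
Let $\mathcal P(g)$ consist of the models that satisfy Assumptions~\ref{as:sparse} and~\ref{as:stable}, have $\Sigma_\epsilon=I$, and have all nonzero $\gamma_{ij}^\star$ at least $g$. Call an event \emph{unavoidable} if, for every estimator, it has probability at least $1/3$ under some model in $\mathcal P(g)$. Put
\[
\bar D=\min\{(qD)^2,\ qD+\log N\}.
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $m,k\ge2$, $T\ge C\bar D\log N$ and $0<g^2\le ck/\bar D$. The following events are unavoidable.
\begin{itemize}
\item[(a)] $\displaystyle\|\widehat\Gamma-\Gamma^\star\|_1\ge cs\Big[T^{-1/2}+\min\Big\{\frac{\psi(1)}{Tg},\sqrt{\psi(1)/T}\Big\}\Big]$.
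\item[(b)] $\|\widehat{\bm\Theta}-\bm\Theta^\star\|_1\ge cs\sqrt k\min\{1,g^{-1}\sqrt{\chi(1)/T}\}$. For this part, $T\ge C(qD+\log N)$ is enough.
\item[(c)] If also $q\le m^{1-\iota}$ for some $\iota\in(0,1)$ and $g^2\le c_\iota\psi(\log em)/T$: the event
\[
\|\widehat\Gamma-\Gamma^\star\|_1\ge c_\iota\, s\sqrt{\psi(\log em)/T},
\]
and the event that the set of active pairs is identified incorrectly. Here $c_\iota$ depends only on $\kappa$ and $\iota$.
\end{itemize}
\end{theorem}

\begin{remark}
For fixed $\delta$, parts (a) and (b) match Theorem~\ref{thm:main}(b) up to constants. Part (c) matches the bound for $\Gamma^\star$ in Theorem~\ref{thm:main}(a), and shows that the signal condition has the right order. We have $\bar D\asymp qD$ if $qD$ is bounded or $qD\gtrsim\log N$. In general, the sample size condition of Theorem~\ref{thm:lower} adds at most $T\gtrsim\log^2N$ to \eqref{eq:T}. The upper limit on $g$ keeps the constructed models within Assumption~\ref{as:stable}.
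\end{remark}

\begin{remark}
If $qD\ge\log N$ and $g^2=ck/\bar D$, the bound in (b) is at least of order $s\sqrt k\min\{1,\sqrt{qD/T}\}$. The zero estimator has error at most $s\sqrt k$. At this signal strength, \eqref{eq:T} is therefore within a logarithmic factor of what nontrivial estimation requires.
\end{remark}

\section{Performance Evaluation}\label{sec:perf}
The comparisons in this section are analytical, and $\delta$ is fixed.

\subsection{A Comparison with the Alternating Convex Search}
\citet{Bai26} bounds the $\gamma_{ij}^\star$ from above, and the curvature of the spatial update there scales with their squares. The natural comparison is therefore at $g\asymp1$; see Table~\ref{tab}. The sample size in \eqref{eq:bai}, with a large constant, then implies our signal condition. It implies \eqref{eq:T} whenever $qD\le sk$. This holds, for instance, if one block has a nonzero entry in every row, since then $k\ge p\ge D$.

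\begin{table}[ht]
\centering
\caption{Conditions and $\ell_1$ errors when $g\asymp1$ and $T\gtrsim\psi(\log em)$.}\label{tab}
\smallskip
\begin{tabular}{l|c|c}
\hline\hline
& \citet[Theorem 4]{Bai26} & Theorem~\ref{thm:main}(b)\\ \hline
Accurate initializer & assumed & not needed\\
Conditions along the iterates & assumed & not needed\\
Noise covariance & $\sigma^2I$ & general\\
Sample size & $sk\log(mp)$ & $qD\log(mp)$\\
Error of $\widehat\Gamma$ & $s\sqrt{\log m/T}$ & $s/\sqrt T+s\psi(1)/T$\\
Error of $\widehat{\bm\Theta}$ & $sk\sqrt{\log(mp)/T}$ & $sk\sqrt{\log(ed/k)/T}$\\
\hline\hline
\end{tabular}
\end{table}

Our error for $\Gamma^\star$ is of order $s/\sqrt T$ once $T\gtrsim d$. Under \eqref{eq:bai} this is automatic if $sk\ge d$, for example when the supports of the blocks together cover $\cJ_0$.

In general the term $s\psi(1)/T$ cannot be removed. Take $m=2$, $s=q=D=1$, $d=p$, $k=\lfloor p^{1/4}\rfloor$, $g=1$ and $T\asymp k\log p$. The sample size condition in \eqref{eq:bai} holds, and its bound for $\Gamma^\star$ tends to zero as $p\to\infty$. Yet the lower bound in Theorem~\ref{thm:lower}(a) stays away from zero. Hence no estimator meets the initializer assumption of \citet{Bai26} uniformly over this class.

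\subsection{A Comparison with Plug-in Estimators}
Let $q$ and $D$ be bounded, $k=d\asymp p$, and let the entries of active blocks on $\cJ_0$ be of order one, so that $g\asymp\sqrt p$. Then $T\gtrsim\log(mp)$ implies both \eqref{eq:T} and the signal condition, and
\[
\|\widehat\Gamma-\Gamma^\star\|_1\lesssim s/\sqrt T .
\]
The norm of the least squares estimate misses this rate even when the support is known. Take $m=2$, a diagonal $\cJ_0$, $\Sigma_\epsilon=I$ and the single active block $B_{12}^\star=I_p/2$. The fitted entries are independent, with mean $1/2$ and variance $1/(T-2)$. For $5\le T\ll p$, their norm exceeds $\gamma^\star_{12}$ by an amount of order $\sqrt p/T$. This estimator needs $T\gtrsim p$ to reach the accuracy that we obtain with $T\gtrsim\log p$.

For selection with $k=d$, the regression guarantees of \citet{LPGT11} and \citet{LLZY25} require $Tg^2$ of order at least $d+\log m$. Theorem~\ref{thm:main} requires $\sqrt{d\log m}+\log m$. This is the threshold of \citet{BMNT23} for direct observation of the coefficients in white noise.

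\section{Conclusion and Discussion}\label{sec:disc}
Both factors of the spatio-temporal VAR model can be estimated at their minimax rates, in polynomial time and without an initializer. The required record length depends on the numbers of variables and locations only through a logarithm. Some limitations remain. The bounds $k$ and $\kappa$ are inputs, the constants are conservative, and we have not studied the method numerically. When $qD>sk$, condition \eqref{eq:T} is not implied by the sample size in \eqref{eq:bai}. We also do not show that the logarithm in \eqref{eq:T} is necessary.

\appendix
\section{Supporting Lemmas}
\subsection{Preliminaries}
By Parseval's identity, the covariance matrix of any finite stretch of $\{X_t\}$ has its spectrum in $[\kappa^{-1},\kappa]$ \citep[Proposition 2.3]{BM15}. The same holds for the conditional covariance of any set of coordinates given a disjoint set, and so for $\Sigma_\epsilon$. Let $\Sigma=\Cov(X_0)$, $\bar B=\Sigma^{-1/2}\mathbf B^\star\Sigma^{1/2}$ and $\phi=(1-\kappa^{-2})^{1/2}$. From $\Sigma=\mathbf B^\star\Sigma\mathbf B^{\star\prime}+\Sigma_\epsilon$ we get $\op{\bar B}\le\phi$. Hence
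\begin{equation}\label{eq:basic}
\op{\mathbf B^\star}\le\kappa,\qquad \sum_j(\gamma^\star_{ij})^2\le\kappa^2p,\qquad \op{\Cov(X_h,X_0)}\le\kappa\phi^h .
\end{equation}

By the Markov property, the Kullback--Leibler (KL) divergence of the joint law of the six segments from the product of their laws is five times the mutual information of $X_0$ and $X_n$. That information is $-\frac12\log\det\{I-\bar B^n(\bar B^n)'\}\le N\kappa^2\phi^{2n}/2$. By Pinsker's inequality and \eqref{eq:T}, the two laws are within $\delta/100$ in total variation. In proving Theorems~\ref{thm:conv} and~\ref{thm:main} we pay this amount and \emph{treat the segments as independent}.

We use two standard facts \citep[Theorem 6.2.1 and Sections 4.2, 4.4]{Ver18}. If $Z$ is a centered Gaussian vector with covariance at most $\kappa I$ and $F$ is a fixed matrix, then
\begin{equation}\label{eq:HW}
\Pr\big\{|Z'FZ-\E Z'FZ|>C(\|F\|\sqrt y+\op Fy)\big\}\le2e^{-y}.
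\end{equation}
The unit sphere of $\R^r$ has a $1/4$-net of at most $9^r$ points, and the operator norm of a matrix is at most twice the largest absolute value of its bilinear form on the net (of its quadratic form, if it is symmetric). It follows that the sample covariance of $r$ fixed coordinates over $n$ consecutive times satisfies, for $r+y\le n$,
\begin{equation}\label{eq:cov}
\Pr\big\{\op{\widehat\Sigma-\E\widehat\Sigma}>C\sqrt{(r+y)/n}\big\}\le2e^{-y}.
\end{equation}

We call a random array $\xi$ \emph{sub-Gaussian} if $\E e^{\langle v,\xi\rangle}\le e^{\eta\|v\|^2/2}$ for all $v$. Its coordinates may be dependent. Writing $e^{a^2/2}=\E e^{aG}$ with an independent standard normal $G$ for each coordinate gives
\begin{equation}\label{eq:lin}
\E\exp\Big(\sum_x\frac{t_x\xi_x^2}{2\eta}\Big)\le\prod_x(1-t_x)^{-1/2},\qquad 0\le t_x<1 .
\end{equation}
In particular, for a fixed set $J$,
\begin{equation}\label{eq:norm}
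\Pr\{\|\xi_J\|^2>4\eta(|J|+y)\}\le e^{-y}.
\end{equation}

\subsection{The Weights}
\begin{lemma}\label{lem:w}
The weights \eqref{eq:weights} always satisfy $\sum_tw_tw_t'\preceq(\alpha n)^{-1}I$. One can choose $\alpha=\alpha(\kappa)>0$ so that the following holds. If $z_1,\dots,z_n$ are $r$ fixed coordinates of consecutive observations and $n\ge Cr$, then $\op{P_n}\le e^{-\alpha n/r}$ with probability at least $1-4e^{-cn}$.
\end{lemma}

\begin{proof}
For a unit vector $v$, put $v_t=P_t'v$ and $a_t=w_t'v$. Then $v_t=v_{t-1}-a_tz_t$ and $z_t'v_{t-1}=(\rho_t+\|z_t\|^2)a_t$, so
\begin{equation}\label{eq:tele}
\|v_{t-1}\|^2-\|v_t\|^2=(2\rho_t+\|z_t\|^2)a_t^2 .
\end{equation}
Thus $\op{P_t}$ is nonincreasing. It is positive because $P_t=P_{t-1}(I+z_tz_t'/\rho_t)^{-1}$. Since $2\rho_t\ge\alpha n(\|v_{t-1}\|+\|v_t\|)$, we get $\alpha n\,a_t^2\le\|v_{t-1}\|-\|v_t\|$. Summing proves the first claim.

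Split time into $M=\lfloor n/n_0\rfloor$ batches of length $n_0=C_0r$, with $C_0$ a large integer. Let $Z_l$ be the $n_0\times r$ data matrix of batch $l$. Let $G_l$ be the lower triangular part of $Z_lZ_l'$, including the diagonal. We claim that, with probability at least $1-4e^{-rM}$,
\begin{equation}\label{eq:batch}
\sum_l\op{Z_l'Z_l-\E Z_l'Z_l}\le\frac{Mn_0}{8\kappa},\qquad \sum_l\op{G_l}\le CMn_0 .
\end{equation}

For the first sum, choose a net point $f_l$ and a sign for each batch. There are at most $e^{3rM}$ choices. The form $\sum_l\pm\|Z_lf_l\|^2$ has a matrix of operator norm $1$ and squared Frobenius norm $Mn_0$. By \eqref{eq:HW} with $y=4rM$, the sum is at most $CMn_0/\sqrt{C_0}$, which suffices for large $C_0$.

For the second sum, choose net points $f_l,g_l\in\R^{n_0}$. There are at most $e^{5Mn_0}$ choices. The form $\sum_lf_l'G_lg_l$ has a block diagonal matrix with blocks $F_l\otimes I_r$, where $F_l$ is the lower triangular part of $f_lg_l'$ and $\|F_l\|\le1$. This matrix has operator norm at most $1$ and squared Frobenius norm at most $Mr$. By \eqref{eq:basic}, the mean of the form is at most $Mr\kappa/(1-\phi)$ in absolute value. Now \eqref{eq:HW} with $y=7Mn_0$, allowing also a sign for each batch, completes the proof of \eqref{eq:batch}.

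On this event, at least half of the batches satisfy $Z_l'Z_l\succeq crI$ and $\op{G_l}\le Cr$. Consider such a batch and relabel its times $1,\dots,n_0$. Let $\pi$ and $\pi^+$ be the norms of the remainder before and after it, and put $\bar\rho=\alpha n\pi+r$. If $\pi^+>\pi/2$, then $\bar\rho/2\le\rho_t\le\bar\rho$ throughout the batch. The recursion for $v_t$ reads $Z_lv_0=\{\operatorname{diag}(\rho_t)+G_l\}a$. With \eqref{eq:tele}, this gives
\[
cr\|v_0\|^2\le C\bar\rho^2\|a\|^2\le C\bar\rho\,(\|v_0\|^2-\|v_{n_0}\|^2).
\]
Hence $\pi^+\le\pi(1-c_1r/\bar\rho)$ for some $c_1\le1/2$ that does not depend on $\alpha$. This inequality also holds if $\pi^+\le\pi/2$.

The nonincreasing quantity $\alpha n\op{P_t}+r\log\op{P_t}$ therefore drops by at least $c_1r$ in each such batch. It starts at $\alpha n$, and its total drop is at least $c_1rM/2\ge c_1n/(4C_0)$. With $\alpha=c_1/(8C_0)$ we obtain $r\log\op{P_n}\le-\alpha n$.
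\end{proof}

\subsection{The Spatial Arrays}
Fix $i$ and $S$, and put $O=S_i^\star\setminus S$. At location $u$, let $\beta_U$ be the true coefficient of $z_t^U$ in the equation for $y_t$, and let $\Sigma_{UV|S}=\Cov(z_t^U,z_t^V\mid z_t^S)$. For $j\notin S$, let $\mu_{ij}^S\in\R^{\cJ_0}$ have row $u$ equal to $\Sigma_{jO|S}\beta_O$. Then $\|\mu_{iV}^S\|\le\kappa b_i(S)$ for all $V\subseteq S^c$.

\begin{lemma}\label{lem:array}
Fix $\zeta\in(0,1)$ and $R=C_Rq$, with $C_R$ a positive integer. Let $C_\eta\ge1$ be large in terms of $\kappa$, and $C_T$ large in terms of $\kappa,\zeta,C_R$. Each segment has an event $\cG$ of probability at least $1-\delta/100$ such that the following hold for all $i$ and all $|S|\le R$.
\begin{itemize}
\item[(a)] $A_{iS}^S=a+\xi$, where $\xi$ is sub-Gaussian and $\|a-B_{iS}^\star\|\le Cb_i(S)+\sqrt\eta$ on $\cG$. For fixed sets $S_1,\dots,S_m$, the concatenation over $i$ of these $\xi$ is also sub-Gaussian.
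\item[(b)] If $V\subseteq S^c$ and $|V|\le R$, then $A_{iV}^S=a+\xi$, where $\xi$ is sub-Gaussian and $\|a-\mu_{iV}^S\|\le\zeta b_i(S)+\sqrt\eta$ on $\cG$.
\end{itemize}
The pairs $(a,\xi)$ are functions of the segment, and $C$ does not depend on $\zeta$ or $C_R$.
\end{lemma}

\begin{proof}
Let $\zeta'=c\zeta$ with $c$ small. On $\cG$ we require, at every location, that $\op{\widehat\Sigma_{UU}^{[h]}-\Sigma_{UU}}\le\zeta'$ for all $|U|\le3R$ and $h\le3$, and that $\op{P_n}\le e^{-\alpha n/(RD)}$ for all $|S|\le R$. There are at most $4p(m+1)^{3R}$ requirements. By \eqref{eq:cov}, Lemma~\ref{lem:w} and \eqref{eq:T}, $\cG$ has the stated probability. With $y=T/(qD)\ge C_T\log(eN)$ we have $pT\le N^2y$. So, for large $C_T$,
\begin{equation}\label{eq:tiny}
\kappa\sqrt p\,e^{-\alpha n/(RD)}\le T^{-1/2}\le\sqrt\eta .
\end{equation}

We use the following observation. Suppose that row $(i,u)$ of an array $\xi$ is $\sum_tg_{iu,t}\epsilon_t^i(u)$, where $g_{iu,t}$ is determined by the observations before time $t$ and $\sum_tg_{iu,t}g_{iu,t}'\preceq(C/n)I$ always. Then $\langle v,\xi\rangle$ is a martingale with conditionally Gaussian increments. Its conditional variances sum to at most $\kappa\sum_{i,u,t}(v_{iu}'g_{iu,t})^2\le\eta\|v\|^2$. The associated exponential martingale shows that $\xi$ is sub-Gaussian.

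(a) Since $\sum_{I_3}w_t(z_t^S)'=I-P_n$,
\[
\widetilde\beta=\beta_S+f+\sum_{I_3}w_t\epsilon_t^i(u),\qquad
f=-P_n\beta_S+\sum_{I_3}w_t(z_t^O)'\beta_O .
\]
The noise sums form $\xi$, which is sub-Gaussian by Lemma~\ref{lem:w}. On $\cG$, Cauchy--Schwarz gives $\|f\|\le\op{P_n}\|\beta_S\|+\sqrt{2\kappa/\alpha}\,\|\beta_O\|$. By \eqref{eq:basic} and \eqref{eq:tiny}, $(\sum_u\|f\|^2)^{1/2}\le\sqrt\eta+Cb_i(S)$.

(b) Put $M_U=n^{-1}\sum_{I_2}\widetilde z_t^{\,V}(z_t^U)'$. Row $u$ of $A_{iV}^S$ equals
\[
M_O\beta_O-M_Sf+\sum_{t\in I_2\cup I_3}g_t\epsilon_t^i(u),\qquad
g_t=\begin{cases}\widetilde z_t^{\,V}/n,&t\in I_2,\\ -M_Sw_t,&t\in I_3.\end{cases}
\]
Each $g_t$ is determined before time $t$. On $\cG$, the matrix $\widehat\Sigma^{[1]}_{VS}(\widehat\Sigma^{[1]}_{SS})^{-1}$ is within $C\zeta'$ of $\Sigma_{VS}\Sigma_{SS}^{-1}$ in operator norm. Consequently, on $\cG$,
\[
\op{M_O-\Sigma_{VO|S}}\le C\zeta',\qquad \op{M_S}\le C\zeta',\qquad \sum_tg_tg_t'\preceq(C/n)I .
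\]
To define $\xi$, replace $g_t$ by zero from the first time at which the partial sum, including the current term, violates the last bound. This rule is predictable, so $\xi$ is sub-Gaussian, and it changes nothing on $\cG$. Put $a=A^S_{iV}-\xi$. On $\cG$, row $u$ of $a-\mu_{iV}^S$ has norm at most $C\zeta'(\|\beta_O\|+\|f\|)$. Summing squares over $u$ finishes the proof.
\end{proof}

\subsection{The Block Energies}
\begin{lemma}\label{lem:Q}
Let $h,L\ge1$. Let $\mu$ and $\varpi$ be fixed arrays on the same set of at most $hd$ coordinates, with $|\varpi_x|\le1$. Let $J$ be a fixed set of at most $hk$ coordinates. Suppose that $A^{(\ell)}=a^{(\ell)}+\xi^{(\ell)}$ for $\ell=1,2,3$, where the three pairs $(a^{(\ell)},\xi^{(\ell)})$ are independent and each $\xi^{(\ell)}$ is sub-Gaussian. Put
\[
\varepsilon=\max_\ell\|a^{(\ell)}-\mu\|,\qquad H=\{x:|A_x^{(1)}|\ge\tau(L)\}.
\]
With probability at least $1-8e^{-hL}$,
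\begin{align}
\Big|\sum_{x\in H}\varpi_x\big(A_x^{(2)}A_x^{(3)}-\mu_x^2\big)\Big|
&\le C\big\{\|\varpi\circ\mu\|(\varepsilon+\sqrt{\eta hL})+\varepsilon^2+\eta h\psi(L)\big\},\label{eq:Q1}\\
\|\mu_{J\setminus H}\|^2&\le C\{\varepsilon^2+\eta h\psi(L)\}.\label{eq:Q2}
\end{align}
\end{lemma}

\begin{proof}
Write $\tau=\tau(L)$, $\bar a=\|\varpi\circ\mu\|+\varepsilon$ and $W=\sum_{x\in H}\varpi_x^2$. We first prove \eqref{eq:Q2} together with
\begin{equation}\label{eq:W}
\eta\sqrt{WhL}\le C\eta h\psi(L)+\bar a\sqrt{\eta hL}.
\end{equation}
If $k^2\ge dL$, then $J\subseteq H$, $W\le hd$ and $\sqrt{dL}\le C\psi(L)$, so both hold.

Suppose that $k^2<dL$, and let $l=\lceil h(k^2/L+L)\rceil$. If $l$ coordinates of $\xi^{(1)}$ have magnitude at least $\tau/2$, then some signed sum of $l$ coordinates is at least $l\tau/2$. This has probability at most
\[
(2ehd/l)^le^{-l\tau^2/(8\eta)}\le\{2(edL/k^2)^{-2}\}^l\le e^{-hL}.
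\]
Otherwise all but at most $l$ elements of $H$ have $|a_x^{(1)}|\ge\tau/2$. Then $W\le l+4\bar a^2/\tau^2\le l+\bar a^2/\eta$, and \eqref{eq:W} follows because $k+L\le C\psi(L)$. Also $\|\mu_{J\setminus H}\|\le\tau\sqrt{hk}+\varepsilon+\|\xi_J^{(1)}\|$ and $k\tau^2\le C\eta\psi(L)$. So \eqref{eq:norm} gives \eqref{eq:Q2} outside a further event of probability $e^{-hL}$.

Now expand $A^{(2)}_xA^{(3)}_x$ into four products. First,
\[
\Big|\sum_H\varpi_x\big(a_x^{(2)}a_x^{(3)}-\mu_x^2\big)\Big|\le2\|\varpi\circ\mu\|\varepsilon+\varepsilon^2 .
\]
Second, $\xi^{(3)}$ is independent of $(H,a^{(2)})$. Hence $|\sum_H\varpi_xa_x^{(2)}\xi_x^{(3)}|\le\bar a\sqrt{2\eta hL}$ outside an event of probability $2e^{-hL}$. The same holds with $2$ and $3$ exchanged. Finally, let $Z=\sum_H\varpi_x\xi_x^{(2)}\xi_x^{(3)}$. Integrating over $\xi^{(2)}$ and using \eqref{eq:lin} gives $\E(e^{\theta Z}\mid H)\le e^{\theta^2\eta^2W}$ for $|\theta|\eta\le1/2$. Hence $|Z|\le2\eta(\sqrt{WhL}+hL)$ outside an event of probability $2e^{-hL}$. With \eqref{eq:W}, these bounds prove \eqref{eq:Q1}.
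\end{proof}

\section{Proofs of the Theorems}
\subsection{Proof of Theorem~\ref{thm:conv}}
We omit the index $i$. Write $\Delta(S)=|S\triangle S^\star|$, $O(S)=S^\star\setminus S$ and $Q_V^S=\sum_{j\in V}Q_j^S$. Let $J(V)$ be the support of $B_V^\star$.

\textit{Step 1: a uniform event.} Take $S$ and $V\neq\emptyset$, both of size at most $R$, with $V\subseteq S$ or $V\subseteq S^c$. Apply Lemma~\ref{lem:Q} to $A_V^S$ with $\varpi\equiv1$, $J=J(V)$, $L=L_1$ and $h=8(|V|+\Delta(S))$. Use $\mu=B_V^\star$ in the first case and $\mu=\mu_V^S$ in the second. At most $(2m)^l$ pairs have $|V|+\Delta(S)=l$. So the total failure probability, over all $i$, is at most
\[
\sum_{l\ge1}8m(2m)^le^{-8lL_1}\le\delta/100 .
\]
Intersect with the events $\cG$ of segments $1,2,3$, and take $\zeta$ small in terms of $\kappa$. Lemma~\ref{lem:array} and the arithmetic--geometric mean inequality then give constants $C_1,C_\nu\ge1$, not depending on $C_R$, for which the following hold with $\nu=C_\nu\psi(L_1)/T$:
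\begin{align}
Q_V^S&\le C_1b(S)^2+\nu(|V|+\Delta(S))&&\text{if }V\subseteq S^c\text{ or }V\subseteq S\setminus S^\star,\label{eq:U1}\\
\|\mu_{J(V)}^S\|^2&\le Q_V^S+\frac{b(S)^2}{2\kappa^2}+\nu(|V|+\Delta(S))&&\text{if }V\subseteq O(S),\label{eq:U2}\\
\|B_V^\star\|^2&\le2Q_V^S+C_1b(S)^2+\nu(|V|+\Delta(S))&&\text{if }V\subseteq S\cap S^\star.\label{eq:U3}
\end{align}
In \eqref{eq:U2} we used $\|\mu\|\varepsilon\le\kappa b(S)\{\zeta b(S)+\sqrt\eta\}$. The three bounds are trivial for $V=\emptyset$. The rest of the proof is deterministic.

Define
\[
E_\lambda(S)=b(S)^2+\lambda\Delta(S),\qquad \omega(\lambda)=|\{j:0<(\gamma_j^\star)^2\le C_w\lambda\}| .
\]
For every $V\subseteq S^\star$,
\begin{equation}\label{eq:weak}
\lambda|V|\le\lambda\omega(\lambda)+\|B_V^\star\|^2/C_w .
\end{equation}
Choose $K$, then $C_w\ge6$, then $C_\lambda\ge2C_\nu$, so large that
\begin{equation}\label{eq:const}
\kappa^2\Big(1-\frac1{2\kappa^4}\Big)^K+\frac{2\kappa^5}{C_w}+(4\kappa^5+1)(3C_1)^K\frac{C_\nu}{C_\lambda}\le\frac1{32C_1}.
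\end{equation}
Put $C_2=13+16C_1\kappa^5$ and $C_R=\lceil1+4C_2(3C_1)^K\rceil$. The constant $C_T$ is chosen last.

Consider one pass of the loop, with threshold $\lambda\ge\lambda_\star$, from a set $S_0$ with $E:=E_\lambda(S_0)\le4C_2\lambda q$. Steps 2--4 show that its output $S^+$ satisfies
\begin{equation}\label{eq:contract}
E_\lambda(S^+)\le E/4+C_2\lambda\omega(\lambda).
\end{equation}

\textit{Step 2: the sets stay small.} Suppose that a forward step adds $V$ to a set $S$ with $E_\lambda(S)\le(3C_1)^{K-1}E$. Then $|S|\le q+E_\lambda(S)/\lambda\le R$. Since $\nu\le\lambda/2$, \eqref{eq:U1} gives $\lambda|V'|\le2C_1E_\lambda(S)<\lambda R$ for every $V'\subseteq V$ with $|V'|\le R$. Hence $|V|<R$ and $E_\lambda(S\cup V)\le3C_1E_\lambda(S)$. By induction, every set in the pass has size at most $R$, and every set produced by the forward steps has $\lambda\Delta\le(3C_1)^KE$.

\textit{Step 3: forward steps reduce the omitted signal.} Let
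\[
\cL(S)=\sum_u\operatorname{Var}\big(\beta_{S^\star}'z_t^{S^\star}\mid z_t^S\big)=\sum_u\beta_O'\Sigma_{OO|S}\beta_O ,\qquad O=O(S).
\]
Then $b(S)^2/\kappa\le\cL(S)\le\kappa b(S)^2$. Since $\cL(S)=\langle\mu_O^S,B_O^\star\rangle$, Cauchy--Schwarz gives $\|\mu_{J(O)}^S\|^2\ge b(S)^2/\kappa^2$. Every $j\in O\setminus V$ has $Q_j^S\le\lambda$. Applying \eqref{eq:U2} to $O\setminus V$ and subtracting, we find
\[
\|\mu_V^S\|^2\ge\frac{b(S)^2}{2\kappa^2}-\lambda|O|-2\nu\Delta(S).
\]
Conditioning also on $z_t^V$ lowers the variance at location $u$ by $\beta_O'\Sigma_{OV|S}\Sigma_{VV|S}^{-1}\Sigma_{VO|S}\beta_O$. So $\cL(S)-\cL(S\cup V)\ge\|\mu_V^S\|^2/\kappa$, and
\[
\cL(S\cup V)\le\Big(1-\frac1{2\kappa^4}\Big)\cL(S)+\lambda|O(S_0)|+2\nu\Delta(S).
\]
Let $U$ be the set after $K$ forward steps. Iterate the last inequality, bound $\lambda|O(S_0)|$ by \eqref{eq:weak}, and bound $\Delta$ by Step 2. By \eqref{eq:const},
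\begin{equation}\label{eq:F}
F:=b(U)^2+\nu\Delta(U)\le\frac E{32C_1}+2\kappa^5\lambda\omega(\lambda).
\end{equation}

\textit{Step 4: the backward step.} Apply \eqref{eq:U1} with working set $U$ and $V=S^+\setminus S^\star$. Since $|V|\le\Delta(U)$, we get $\lambda|S^+\setminus S^\star|\le2C_1F$. For $V=(U\cap S^\star)\setminus S^+$, \eqref{eq:U3} gives $\|B_V^\star\|^2\le3\lambda|V|+C_1F$. By \eqref{eq:weak} and $C_w\ge6$, this implies $\|B_V^\star\|^2\le6\lambda\omega(\lambda)+2C_1F$. Therefore
\[
b(S^+)^2\le6\lambda\omega(\lambda)+3C_1F,\qquad \lambda|O(S^+)|\le\lambda\omega(\lambda)+b(S^+)^2 .
\]
In total, $E_\lambda(S^+)\le13\lambda\omega(\lambda)+8C_1F$. With \eqref{eq:F}, this is \eqref{eq:contract}.

\textit{Step 5: iteration.} By \eqref{eq:basic}, $E_{\lambda_0}(\emptyset)\le2\lambda_0q$. If $E_{\lambda_l}(S^{(l)})\le4C_2\lambda_lq$, then \eqref{eq:contract} and $\omega\le q$ give
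\[
E_{\lambda_{l+1}}(S^{(l+1)})\le2C_2\lambda_lq\le4C_2\lambda_{l+1}q .
\]
So \eqref{eq:contract} applies to every pass. Since $\lambda_\star\ge1/T$, the threshold equals $\lambda_\star$ after at most $\lceil\log_2(\kappa^2pT)\rceil$ passes. After more than $\log_4(4C_2m)$ further passes,
\[
E_{\lambda_\star}(S^{(l)})<\lambda_\star\{1+2C_2\omega(\lambda_\star)\}.
\]
If $\omega(\lambda_\star)=0$, this forces $\Delta(S^{(l)})=0$, and the left side is zero. Otherwise the right side is at most $3C_2\lambda_\star\omega(\lambda_\star)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Condition on segments $1,2,3$, within the event of the previous proof. Put $\widehat\cS=\{(i,j):j\in\widehat S_i\}$ and $b^2=\sum_ib_i(\widehat S_i)^2$. Then $|\widehat S_i|\le R$, $|\widehat\cS|\le Cs$ and $b^2\le Cs\lambda_\star$. In case (b), the selection is exact and $b=0$.

Concatenate the selected blocks of the arrays from segments $4,5,6$. By Lemma~\ref{lem:array}(a), Lemma~\ref{lem:Q} applies with $\mu=(B^\star_{ij})_{(i,j)\in\widehat\cS}$ and $J$ its support. On the three events $\cG$ we have $\varepsilon^2\le C(b^2+s\eta)$.

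\textit{The cross-variable matrix.} Let $g_0=\sqrt{\lambda_\star}$ for (a) and $g_0=g$ for (b). On block $(i,j)$ take $\varpi=\pm g_0/\max\{\gamma_{ij}^\star,g_0\}$, so that $\|\varpi\circ\mu\|\le Cg_0\sqrt s$. Use $L=L_0$ and $h=|\widehat\cS|+7s$. A union bound over the signs of the blocks costs $2^{|\widehat\cS|}\cdot8e^{-hL_0}\le\delta/100$. Writing $Q_{ij}$ for the final statistics, \eqref{eq:Q1} and \eqref{eq:Q2} give
\begin{equation}\label{eq:final}
\sum_{(i,j)\in\widehat\cS}\frac{|Q_{ij}-(\gamma_{ij}^\star)^2|}{\max\{\gamma_{ij}^\star,g_0\}}
\le C\Big\{\sqrt s\,b+s\sqrt{\eta L_0}+\frac{b^2+s\eta\psi(L_0)}{g_0}\Big\}.
\end{equation}
With $y=|Q_{ij}-(\gamma_{ij}^\star)^2|$ we have $|\widehat\gamma_{ij}-\gamma_{ij}^\star|\le\min\{y/\gamma_{ij}^\star,\sqrt y\}$. In case (b), the left side of \eqref{eq:final} therefore bounds $\|\widehat\Gamma-\Gamma^\star\|_1$, as required. In case (a), use $\sqrt y\le g_0+y/g_0$ for the blocks with $\gamma_{ij}^\star<g_0$. The right side of \eqref{eq:final} is at most $Csg_0$, and the unselected blocks contribute at most $\sqrt s\,b\le Csg_0$.

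\textit{The spatial matrices.} Let $J'$ be the union of $J$ and the positions retained in $\widetilde B$. It has at most $2k|\widehat\cS|$ elements and at most $(ed/k)^{k|\widehat\cS|}$ possible values. By \eqref{eq:norm}, the noise $\xi$ of segment $4$ satisfies $\|\xi_{J'}\|^2\le Cs\eta\chi(L_0)$ outside an event of probability $\delta/100$.

Let $A$ be the concatenated array of segment $4$. Hard thresholding gives $\|\widetilde B-A_{J'}\|\le\|\mu-A_{J'}\|$, so $\|\widetilde B-\mu\|\le2(\varepsilon+\|\xi_{J'}\|)$. Including the unselected blocks,
\[
\sum_{i,j}\|\widetilde B_{ij}-B_{ij}^\star\|^2\le C\{b^2+s\eta\chi(L_0)\}.
\]
Next, $\gamma_{ij}^\star\|\widehat\Theta_{ij}-\Theta_{ij}^\star\|\le2\|\widetilde B_{ij}-B_{ij}^\star\|$, and $\widehat\Theta_{ij}-\Theta_{ij}^\star$ has at most $2k$ nonzero entries. Hence
\[
\sum_{i,j}\gamma_{ij}^\star\|\widehat\Theta_{ij}-\Theta_{ij}^\star\|_1\le C\sqrt{sk}\,\{b^2+s\eta\chi(L_0)\}^{1/2}.
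\]
Since $\psi\le2\chi$, this proves (a). In case (b), inactive blocks have no error. Divide by $g$, and use also $\|\widehat\Theta_{ij}-\Theta_{ij}^\star\|_1\le2\sqrt k$. All failure probabilities add up to less than $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We reduce to a Gaussian sequence model and use sparse mixture priors, as in \citet{CCT17}.

\textit{Patterns and cells.} Designate $m_0=\lfloor m/2\rfloor\ge m/3$ variables as senders and $m_0$ others as receivers. A \emph{pattern} is a set of $s_0=\lceil s/12\rceil$ receiver--sender pairs, with at most $q$ in each row and column. Patterns exist, since $\min\{q,m_0\}$ cyclic diagonals contain at least $qm/9$ pairs. Our matrices vanish outside a pattern, so $(\mathbf B^\star)^2=0$ and the stationary process exists.

Choose $k$ disjoint \emph{cells} in $\cJ_0$, each of size $n_c=\lfloor d/k\rfloor\ge d/(2k)$. To \emph{fill} a cell at level $a$, put $\pm a$ at one of its positions, with position and sign uniform and independent of everything else. An \emph{anchor} of norm $g$ fills the first $\lceil k/2\rceil$ cells of a block at level $g/\sqrt{\lceil k/2\rceil}$. The other $k'=\lfloor k/2\rfloor\ge k/3$ cells are \emph{free}.

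\textit{Stability.} All levels below are at most some $a_*$ with $a_*^2\le C(g^2/k+T^{-1}\log N)$. In part (b), $a_*^2\le2g^2/k$. Each row and column of $\mathbf B^\star$ has at most $qD$ nonzero entries, so $\op{\mathbf B^\star}\le a_*qD$.

By \citet[Theorem 3.1]{BvH16}, an $N\times N$ matrix with independent $\mathcal N(0,a_{xy}^2)$ entries has expected operator norm at most $C(\sigma+\max|a_{xy}|\sqrt{\log N})$, where $\sigma$ is the largest norm of a row or column of $(a_{xy})$. By Jensen's inequality, the same holds with random signs in place of Gaussians. Conditioning on positions and levels, we get $\E\op{\mathbf B^\star}\le Ca_*\sqrt{\bar D}$. By our hypotheses and Markov's inequality, $\op{\mathbf B^\star}\le1-\kappa^{-1/2}$ with prior probability at least $0.99$. Assumption~\ref{as:stable} then holds, because $X_t=\epsilon_t+\mathbf B^\star\epsilon_{t-1}$.

\textit{Reduction.} Reveal all non-receivers at times $-1,\dots,T$. They are independent standard normal variables under every model. Given them and the pattern, the receivers follow a linear model $Y=\mathbb X\beta+\mathcal N(0,I)$, where $\beta$ lists the admissible entries of the blocks in the pattern. By \eqref{eq:cov}, $\mathbb X'\mathbb X\preceq4TI$ with probability at least $0.99$. This holds for a fixed pattern if $T\ge C(qD+\log N)$, and for all patterns at once if $T\ge CqD\log N$. On this event, $Y$ can be generated from
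\begin{equation}\label{eq:seq}
Z=\beta+\mathcal N\big(0,I/(4T)\big)
\end{equation}
by adding independent $\mathcal N(0,I-\mathbb X\mathbb X'/(4T))$ noise to $\mathbb XZ$. Lower bounds on error probabilities and upper bounds on divergences therefore transfer from \eqref{eq:seq}.

Suppose that the pattern is fixed and that each of several decisions has Bayes error at least $0.45$ in \eqref{eq:seq}. Then at least a tenth of them are wrong with probability at least $0.35/0.9$. After allowing for the two exceptional events, the probability is still above $1/3$. So it is unavoidable that a tenth of the decisions are wrong. Below, each decision selects the candidate value nearest to the estimate.

\textit{A hidden component.} Fill the free cells of one block at level $a$, and put $y=4Ta^2$. In \eqref{eq:seq}, consider the likelihood ratio of this mixture to empty cells. The logarithm of its second moment is
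\[
\varphi(y)=k'\log\Big(1+\frac{\cosh y-1}{n_c}\Big),
\]
which bounds the KL divergence. The function $\varphi$ is a cumulant generating function, so it is convex and $\varphi(0)=0$. Clearly $\varphi(L/k)\le L$. Since $\cosh y-1\le(e^y-1)^2/2$ for $y\ge0$, also $\varphi(\log(1+\sqrt{dL}/k))\le L$. By convexity, $\varphi(\theta\psi(L)/(2k))\le\theta L$ for $0<\theta\le1$. Thus the level $a^2=\theta\psi(L)/(8kT)$ gives
\begin{equation}\label{eq:hidden}
\text{squared norm }k'a^2\ge\frac{\theta\psi(L)}{24T},\qquad \text{KL divergence at most }\theta L .
\end{equation}

\textit{Part (a).} Fix a pattern and give each of its blocks an anchor of norm $g$. Independently for each block, with probability $1/2$, add the component \eqref{eq:hidden} with $L=1$ and $\theta=1/50$. By Pinsker's inequality, deciding whether it was added has Bayes error at least $0.45$. The two values of $\gamma_{ij}^\star$ differ by
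\[
\sqrt{g^2+k'a^2}-g\ge c\min\Big\{\frac{\psi(1)}{Tg},\sqrt{\psi(1)/T}\Big\},
\]
and a wrong decision costs at least half of this. For the term $T^{-1/2}$, leave the free cells empty and let each anchor have norm $g$ or $g+0.1/\sqrt T$ with equal probability. The divergence is again at most $1/50$. The larger of the two bounds is at least half of their sum.

\textit{Part (b).} Fix a pattern, use anchors of norm $g$, and fill all free cells at level $a$, where $a^2=\min\{g^2/k,\log(2n_c)/(800T)\}$. All active blocks have the same norm, which is at most $\sqrt2g$. A free cell has $2n_c$ possible values. Their likelihood ratios $\Lambda_v$ to an empty cell satisfy $\E_0\Lambda_v^{20}=e^{190y}$, with $y=4Ta^2\le\log(2n_c)/200$. The probability of identifying the value is at most
\[
\frac{\E_0\max_v\Lambda_v}{2n_c}\le\frac{(2n_ce^{190y})^{1/20}}{2n_c}\le(2n_c)^{-0.9}<0.55 .
\]
Each wrong decision costs at least $a/(\sqrt2g)$ in the $\ell_1$ error of $\widehat{\bm\Theta}$. So an error of $cska/g$ is unavoidable. The claim follows from $k\log(2n_c)\ge c\chi(1)$.

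\textit{Part (c).} If $m$ is bounded by a constant depending on $\iota$, use the first prior of part (a) without anchors. Since $\psi(\log em)\le\psi(1)\log(em)$, both claims follow.

For larger $m$, draw a pattern $\cS$ one pair at a time. Each pair is uniform among the unused pairs whose row and column contain fewer than $q$ chosen pairs. Before each draw, at most $m_0/4$ rows and $m_0/4$ columns are full. As $s_0\le m^{2-\iota}$, at least $m_0^2/4$ pairs are available. For any fixed set $\cS'$ of at most $2s_0$ pairs,
\[
\Pr(|\cS\cap\cS'|\ge s_0/2)\le2^{s_0}(8s_0/m_0^2)^{s_0/2}\le m^{-\iota s_0/4}.
\]
Hence $\Pr(|\cS\triangle\cS'|<s_0/2)\le m^{-\iota s_0/4}$ for every fixed $\cS'$.

Give each block in $\cS$ the component \eqref{eq:hidden} with $L=\log(em)$ and $\theta=\iota/32$, and no anchor. The common norm $\gamma$ is at least $g$ if $c_\iota$ is small. Given $\cS$, the divergence from the model $\mathbf B^\star=0$ is at most $s_0\theta L$. For any estimator $\widehat\cS$, Fano's inequality now gives
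\[
\Pr(|\widehat\cS\triangle\cS|<s_0/2)\le\frac{s_0\theta L+\log2}{(\iota s_0/4)\log m}\le\frac12 .
\]
After allowing for the exceptional events, $|\widehat\cS\triangle\cS|\ge s_0/2$ is unavoidable. Finally, take $\widehat\cS=\{(i,j):\widehat\gamma_{ij}>\gamma/2\}$. Each pair in $\widehat\cS\triangle\cS$ contributes at least $\gamma/2$ to $\|\widehat\Gamma-\Gamma^\star\|_1$. So an error of $s_0\gamma/4$ is unavoidable, and \eqref{eq:hidden} completes the proof. \qed

\end{document}
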